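# Testing Batched Hypotheses Without the Benjamini-Bogomolov Adjustment, Under Independence and Concave Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract** When $S$ out of $m$ batches of hypotheses are selected from the data, the average error over the selected batches is usually controlled by multiplying the within-batch level by $S/m$. We show that this factor can be dropped when the p-values are independent, true null p-values are uniform, and false null p-values have concave distribution functions. We introduce exact batch p-values indexed by $\epsilon\ge0$, with Simes' p-value at $\epsilon=0$, and select batches by applying the Benjamini-Hochberg procedure (BH) to them at level $\alpha_1$. A selected batch may then be analyzed by any procedure that controls a $[0,1]$-valued error at level $\alpha_2$ given the false null p-values. The average error is at most $1-(1-\alpha_1)(1-\alpha_2)/(1+\epsilon)$. This bound is sharp, and has analogues for hierarchies of any depth. For the hybrid procedure of Cai and Chan concavity is not needed, and the worst-case average false discovery rate (FDR) is $2\alpha-\alpha^2$. On a two-tier normal mixture model with polynomially rare defective batches, the sensitivities of the double BH procedure and the hybrid tend to zero. The new procedure controls the average FDR there, and has the limiting sensitivity of BH applied with the defective batches known.

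**Keywords** Average FDR · Cluster detection · Hierarchical datasets · Selective inference · Sensitivity · Simes' test

**Mathematics Subject Classification (2010)** 62J15

## 1 Introduction

Benjamini and Bogomolov (2014) showed that an error rate which is controlled in every batch of hypotheses need not be controlled on average over batches chosen from the data. Their remedy is to multiply the within-batch level by the proportion $S/m$ of batches chosen. It applies to a wide class of error rates and procedures. The same factor appears in gene set testing (Heller et al. 2009) and multi-trait association studies (Peterson et al. 2016). The TreeBH procedure of Bogomolov et al. (2021) multiplies such factors down a hierarchy.

Cai and Chan (2017) measured what the factor costs. Their double BH (dBH) procedure applies the procedure of Benjamini and Hochberg (1995) to the Simes (1986) p-values of the batches, and then within the identified batches at level $\alpha S/m$. On a mixture model with clustered signals, they found that dBH has exactly the limiting sensitivity of BH applied to the pooled p-values. They therefore proposed a hybrid, YEK–dBH, that omits the factor. They showed that it is more sensitive and controls the FDR among batches, but gave no finite-sample bound on its within-batch errors. They also asked for a study of repeated applications of BH on three or more levels. The bounds of Yekutieli (2008) do not apply to these procedures, because they require a parent p-value to be independent of its children.

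The closest earlier way of avoiding the factor is that of Heller et al. (2018). They replace independent within-batch p-values by p-values conditioned on selection, and control the FDR or family-wise error rate conditionally. Their guarantee is of a stronger type than ours and needs no concavity, but it inflates the p-values that were responsible for the selection. Andrews et al. (2024) split the level between a simultaneous and a conditional statement. A further approach adds noise to the selection to make it stable (Dwork et al. 2015; Tian and Taylor 2018; Zrnic and Jordan 2023).

We show here that under independence and concavity, the batches can be selected in such a way that neither the within-batch p-values nor the within-batch procedure needs changing, and no noise is added. The only cost is a split of the level that does not depend on $S/m$. The reason is a stability inequality: deleting all the true nulls from a batch changes its probability of selection by little.

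In Section 2 we introduce the batch p-values and state this inequality. In Section 3 we give the sharp bound on the average error, and settle the case of YEK–dBH. Section 4 treats hierarchies of any depth. In Section 5 we show that the new critical values are nearly the largest possible, and compare sensitivities. Limitations are discussed in Section 6, and the proofs are in the appendices.

## 2 Methodology

There are $m$ batches, and batch $i$ contains $k_i$ null hypotheses. All control levels lie in $(0,1)$. BH at level $q$, applied to ordered p-values $p_{(1)}\le\cdots\le p_{(k)}$, rejects the $R$ smallest, where $R$ is the largest $r$ with $p_{(r)}\le qr/k$. It makes a rejection exactly when the Simes p-value $\min_r(kp_{(r)}/r)$ is at most $q$.

Call a random variable in $[0,1]$ *star-shaped* if its distribution function $F$ has $F(x)/x$ non-increasing on $(0,1]$. This holds whenever $F$ is concave, as it is for the usual one-sided and two-sided normal tests. Our main assumption is the following.

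**(A)** The p-values are independent. True null p-values are Uniform(0,1), and false null p-values are star-shaped.

The false null distributions may all differ, and they need not be known.

### 2.1 A Family of Batch P-values

Consider one batch, of size $k$. For $\epsilon>0$ let $a=(1+\epsilon)^{1/k}-1$, and define

$$\psi(r,x)=\frac{(1+a/x)^r-1}{\epsilon},\qquad G=G_\epsilon(p_1,\ldots,p_k)=\min_{1\le r\le k}\frac1{\psi(r,p_{(r)})},\tag{1}$$

with $\psi(r,0)=\infty$ for $r\ge1$. Thus $G\le t$ if and only if $p_{(r)}\le c_r(t)$ for some $r$, where

$$c_r(t)=\frac{a}{(1+\epsilon/t)^{1/r}-1}.\tag{2}$$

For $\epsilon=0$ we take limits. Then $a=0$, $\psi(r,x)=r/(kx)$ and $c_r(t)=tr/k$, so $G_0$ is the Simes p-value. In all cases $0<c_1(t)<\cdots<c_k(t)<1$ for $0<t<1$.

Let $p^\circ$ be the vector obtained by replacing every true null p-value in the batch by 1, and let $G^\circ=G_\epsilon(p^\circ)$. Then $G^\circ\ge G$, and $G^\circ$ depends only on the false null p-values.

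**Theorem 1** *Let $\epsilon\ge0$ and assume (A).*

*(a) If all null hypotheses in the batch are true, then $G$ is Uniform(0,1).*

*(b) In general, for $0<t<1$,*

$$P(G\le t)\le(1+\epsilon)P(G^\circ\le t)+t.\tag{3}$$

Part (a) extends Simes' identity, in a different direction from Sarkar (2008). Behind it is the fact that $(1+a/x)^{N(x)}$, with $N(x)$ the number of uniform p-values below $x$, is a reverse-time martingale. Martingales of this kind are classical, see Shorack and Wellner (1986).

Part (b) is the key inequality. It says that the event $\{G\le t<G^\circ\}$, on which the batch owes its significance to its true nulls, has probability at most $\epsilon P(G^\circ\le t)+t$.

### 2.2 The Unadjusted Double Procedure

**Unadjusted double (UD) procedure**

1. For $i=1,\ldots,m$: Compute the batch p-value $G_i$ from Eq. 1, with $k=k_i$.
2. Apply BH at level $\alpha_1$ to $G_1,\ldots,G_m$. Call the rejected batches identified, and let $S$ be their number.
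3. In each identified batch, apply a chosen procedure at level $\alpha_2$ to the original p-values.

Let $C_i$ be the error that the chosen procedure makes when applied to batch $i$. It is a function of the p-values of that batch and of which of its null hypotheses are true. We require only the following.

**(B)** $0\le C_i\le1$, and $E(C_i\mid\text{false null p-values of batch }i)\le\alpha_2$.

Condition (B) holds for every procedure that is valid when the true null p-values are i.i.d. uniform and the others are arbitrary constants. For example, $C_i$ can be the false discovery proportion of BH, or of the finite-sample adaptive procedure of Storey et al. (2004). It can also be the indicator that the Bonferroni, Šidák or Holm procedure rejects a true null.

The criterion of Benjamini and Bogomolov (2014) is

$$\text{aveErr}:=E\Big(\frac1{S\vee1}\sum_{i\text{ identified}}C_i\Big).\tag{4}$$

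We write aveFDR when $C_i$ is the false discovery proportion. YEK–dBH is the UD procedure with $\epsilon=0$, $\alpha_1=\alpha_2=\alpha$ and BH in step 3.

## 3 Batch and Average Error Control

The batch FDR is the expected proportion of identified batches that contain only true nulls.

**Theorem 2** *Under (A) and (B), the UD procedure has batch FDR at most $\alpha_1$, and*

$$\text{aveErr}\le1-\frac{(1-\alpha_1)(1-\alpha_2)}{1+\epsilon}\quad(\le\alpha_1+\alpha_2+\epsilon).\tag{5}$$

*For every $\alpha_1$, $\alpha_2$ and $\epsilon\ge0$, the first bound is the supremum of aveErr over all numbers and sizes of batches, distributions and procedures satisfying (A) and (B).*

For the hybrid of Cai and Chan, no assumption on the shape of the false null distributions is needed.

**Theorem 3** *Let $\epsilon=0$ and $\alpha_1\le\alpha_2$, and use BH in step 3. Assume that the true null p-values are i.i.d. Uniform(0,1) and independent of the false null p-values, whose joint distribution is arbitrary. Then*

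$$\text{aveFDR}\le1-(1-\alpha_1)(1-\alpha_2),$$

*and the bound is sharp. In particular, the worst-case average FDR of YEK–dBH under these assumptions is $2\alpha-\alpha^2$.*

**Example 1** Suppose that the batches have size $k=200$, that one percent of them are identified, and that the target is aveFDR $\le.05$. Then dBH tests within batches at level $.0005$. By Eq. 5, the UD procedure with $\alpha_1=\epsilon=.01$ may test at level $\alpha_2=.03$, which is sixty times larger.

The two procedures also identify batches differently. At $S/m=.01$, dBH identifies a batch if $p_{(1)}\le2.5\times10^{-6}$, or if $p_{(20)}\le5\times10^{-5}$. The corresponding critical values for UD are about $5\times10^{-7}$ and $1.9\times10^{-4}$. So UD is stricter with an isolated signal and more lenient with a cluster.

The next two examples show that Theorem 2 depends on the choice of batch p-value, and on independence within batches. In both, the batches are i.i.d. and $1<A<1/\alpha_1$. The calculations are in Appendix B.

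**Example 2** Let each batch contain one true null p-value and one independent Uniform$(0,1/A)$ false null p-value, so that (A) holds. Replace $G$ by Fisher's combined p-value, and let $C_i$ indicate a false rejection by the Bonferroni procedure. Then aveErr $\to\alpha_1A$ as $m\to\infty$. This limit can be arbitrarily close to 1, however small $\alpha_1$ and $\alpha_2$ are.

**Example 3** Let batch $i$ contain $k-1$ true null p-values, all equal to one uniform variable $U_i$, and the false null p-value $U_i/(kA)$. These p-values are positively regression dependent. With $\epsilon=0$ and BH in step 3, aveFDR $\to\alpha_1A(k-1)/k$ as $m\to\infty$. This too can be arbitrarily close to 1.

## 4 Hierarchical Datasets with Three or More Levels

Let the null hypotheses be the leaves of a finite rooted tree, all at depth $L\ge2$. The nodes at depth $L-1$ are the batches. Each internal node may have any number of children.

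**Unadjusted repeated (UR) procedure**

1. For $\ell=L-1,\ldots,1$: Give each node $v$ at depth $\ell$ the p-value $p_v$ obtained by applying $G_{\epsilon_\ell}$ to the p-values of its children.
2. Identify the root. For $\ell=1,\ldots,L-1$: Apply BH at level $\alpha_\ell$ to the children of each identified node at depth $\ell-1$, and identify the rejected children.
3. In each identified batch, apply a chosen procedure at level $\alpha_L$.

For a batch $v$, let $C_v$ be the error as before. For a higher node $v$, let $C_v$ be the average of $C_c$ over the children $c$ that BH rejects when applied at $v$, with $C_v=0$ if there are none. Define $\text{aveErr}=E(C_{\rm root})$. This agrees with Eq. 4 when $L=2$. For false discovery proportions it is the selective FDR of Bogomolov et al. (2021).

**Theorem 4** *Assume (A), and (B) with $\alpha_L$ in place of $\alpha_2$.*

*(a) The UR procedure has $\text{aveErr}\le\sum_{\ell=1}^L\alpha_\ell+\sum_{\ell=1}^{L-1}\epsilon_\ell$.*

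*(b) If $\epsilon_\ell=0$ for all $\ell\le L-2$, then*

$$\text{aveErr}\le1-\frac1{1+\epsilon_{L-1}}\prod_{\ell=1}^L(1-\alpha_\ell).$$

*(c) If all $\epsilon_\ell=0$, $\alpha_1\le\cdots\le\alpha_L$, and BH is used in step 3, then the supremum of aveErr over trees of depth $L$ and distributions satisfying (A) is $1-\prod_{\ell=1}^L(1-\alpha_\ell)$.*

Under (A), therefore, the selective FDR is at most $\alpha$ if Simes p-values are used throughout and every family is tested by BH at the fixed level $1-(1-\alpha)^{1/L}$, which exceeds $\alpha/L$. TreeBH instead uses $\alpha$ times the product of the selected proportions above the family, and this product can be arbitrarily small.

## 5 Sensitivity

### 5.1 Near Optimality of the Critical Values

A batch may contain a few strong signals or many weak ones, so a good batch test should have large critical values at all ranks $r$. We compare $c_r(t)$ with what can be achieved by a test designed for one rank only. A set $\mathcal A\subset[0,1]^k$ is *decreasing* if it is closed under lowering coordinates.

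**Theorem 5** *Let $1\le r\le k$ and $0<t<1$. Let $\mathcal A$ be a measurable decreasing set, other than the whole cube, that contains $\{p:p_{(r)}\le x\}$.*

*(a) If $P(p\in\mathcal A)\le t$ for i.i.d. uniform p-values, then for every $\epsilon>0$ with $t+\epsilon\le1/2$,*

$$x\le\frac{\log(1+\epsilon/t)}{\log(1+\epsilon)}\,c_r(t).$$

*(b) Let $\epsilon\ge0$. If $P(p\in\mathcal A)\le(1+\epsilon)P(p^\circ\in\mathcal A)+t$ whenever (A) holds, then*

$$x\le\frac{k}{k-r+1}\;c_r\Big(\frac{(1+\epsilon)t}{1-t}\Big).$$

By (a), for fixed $0<\epsilon<1/2$ and small $t$, no valid test improves on Eq. 2 at any rank by more than a factor of order $\log(1/t)$. By (b), when $t$, $\epsilon$ and $r/k$ are small, there is almost no room for improvement among tests that satisfy Eq. 3. A single batch p-value achieves this at all such ranks at once.

### 5.2 The Mixture Model on Two Tiers

We use the model of Cai and Chan (2017), but allow defective batches to become rare. Each of $m$ batches of size $k$ is independently defective with probability $\lambda$. In a defective batch each null hypothesis is independently false with probability $\eta>0$, and in the other batches all are true. Given these labels the p-values are independent, with distribution $F_1$ for a false null and Uniform(0,1) for a true null.

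We fix $\alpha$, $\eta$ and $F_1$, and assume that $F_1$ is continuous and concave, with $F_1(0)=0$ and $F_1(x)/x\to\infty$ as $x\to0$. Let $x_{\alpha,\eta}$ be the unique positive solution of

$$(1-\eta)x+\eta F_1(x)=x/\alpha.$$

Sensitivity is the proportion of false nulls that are rejected. If the defective batches were revealed, and BH were applied to each at level $\alpha$, the limiting sensitivity would be $F_1(x_{\alpha,\eta})$.

**Theorem 6** *In this model let $m,k\to\infty$ and $m\lambda\to\infty$.*

*(a) Assume that $\log(2/\lambda)=o(kF_1(1/k))$. Take $\alpha_1=\epsilon\to0$ so slowly that $\epsilon kF_1(1/k)/\log(2/\lambda)\to\infty$. Choose $\alpha_2$ to make the first bound in Eq. 5 equal to $\alpha$, and use BH in step 3. Then the UD procedure has aveFDR $\le\alpha$, its batch FDR tends to 0, and*

$$\text{sensitivity(UD)}\xrightarrow{p}F_1(x_{\alpha,\eta}).$$

*(b) If $\lambda\to0$, then sensitivity(dBH) $\xrightarrow{p}0$. If $kF_1(\lambda/k)\to0$, then also sensitivity(YEK–dBH) $\xrightarrow{p}0$.*

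**Example 4** For one-sided normal tests with mean shift $\mu>0$,

$$F_1(x)/x=\exp\{(\mu+o(1))\sqrt{2\log(1/x)}\}\quad\text{as }x\to0.$$

If $\lambda=k^{-b}$ for some $b>0$ and $m\lambda\to\infty$, then all the conditions of Theorem 6 hold. The UD procedure asymptotically loses no sensitivity by having to find the defective batches, whereas dBH and YEK–dBH discover a vanishing fraction of the signals.

## 6 Discussion

Under (A), suitable batch p-values allow the factor $S/m$ to be replaced by a fixed split of the control level. This holds for every within-batch procedure satisfying (B), and on hierarchies of any depth.

The results have limits. We bound the batch FDR and the average error, but not the FDR of the pooled rejections. Example 3 shows that independence within batches cannot be weakened to positive regression dependence. Condition (B) does not cover confidence intervals for the nonzero effects. Finally, the UD procedure does not dominate dBH, since control at level $\alpha$ by Eq. 5 needs $\alpha_1<\alpha$. It would be useful to know how much of the factor $S/m$ is needed under weak dependence within batches.

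## Appendix

A step-up procedure with critical values $0<c_1\le\cdots\le c_k<1$ rejects the $R$ smallest p-values, where $R$ is the largest $r$ with $p_{(r)}\le c_r$, or 0 if there is none. Let $R^{(j)}\ge1$ be the value of $R$ when $p_j$ is replaced by 0. We use three facts that follow directly from the definitions.

**(F1)** Hypothesis $j$ is rejected if and only if $p_j\le c_{R^{(j)}}$, and then $R=R^{(j)}$. Replacing unrejected p-values by 1 does not change the rejected set.

**(F2)** The rejected set equals $J$, with $\#J=r\ge1$, if and only if $p_j\le c_r$ for all $j\in J$ and $\#\{j\notin J:p_j\le c_u\}<u-r$ for all $u>r$. So for independent p-values, given that the rejected set is $J$, the p-values in $J$ are independent and each is conditioned to lie in $[0,c_r]$.

**(F3)** A star-shaped variable conditioned to lie in $[0,x]$, $0<x\le1$, is star-shaped and stochastically no larger than Uniform$(0,x)$.

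By (F1), if $p_j$ is uniform and independent of the other p-values, then for BH at level $q$,

$$E\Big(\frac{\mathbf 1_{\{j\text{ rejected}\}}}{R\vee1}\Big)=\frac qk.\tag{6}$$

In particular, if one p-value is 0 and the other $k-1$ are i.i.d. uniform, then

$$E(1/R)=1-q(k-1)/k.\tag{7}$$

### A Proof of Theorem 1

Let $\rho=a/\epsilon$, with $\rho=1/k$ when $\epsilon=0$. Then $\rho\le1/k$ and $\rho\sum_{i=0}^{k-1}(1+a)^i=1$. For all $\epsilon\ge0$ and $r\ge1$, direct calculation gives

$$\frac{d}{dx}\{x^r\psi(r,x)\}=rx^{r-1}\psi(r-1,x),\tag{8}$$

$$x\{\psi(r,x)-\psi(r-1,x)\}=\rho\{1+\epsilon\psi(r-1,x)\}.\tag{9}$$

Fix $0<t<1$ and write $c_r=c_r(t)$, so that $\psi(r,c_r)=1/t$.

**Lemma 1** *Let $U_1,\ldots,U_n$ be i.i.d. Uniform$(0,x)$, with $0\le n\le k$ and $\psi(n,x)\le1/t$. Then*

$$P(U_{(r)}\le c_r\text{ for some }r\le n)=t\psi(n,x).$$

*Proof* We use induction on $n$, as Simes (1986) did. Both sides vanish for $n=0$. For $n\ge1$ we have $c_n\le x$, and the event occurs if $U_{(n)}\le c_n$. Given $U_{(n)}=y>c_n$, the remaining variables are i.i.d. Uniform$(0,y)$, and $\psi(n-1,y)<1/t$. By the induction hypothesis and Eq. 8, the probability is

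$$\frac{c_n^n}{x^n}+\frac t{x^n}\int_{c_n}^x ny^{n-1}\psi(n-1,y)\,dy=\frac{c_n^n}{x^n}+\frac t{x^n}\Big\{x^n\psi(n,x)-\frac{c_n^n}t\Big\}=t\psi(n,x).\qquad\square$$

Since $\psi(k,1)=1$, Lemma 1 with $n=k$ and $x=1$ proves Theorem 1(a).

**Lemma 2** *Fix $j$. Let the p-values other than $p_j$ be independent, each either star-shaped or identically 1. Let $B$ be the event that $G\le t$ when $p_j$ is replaced by 1. Let $b=c_{R^{(j)}}$, for the step-up procedure with critical values (2). Then $\{G\le t\}=B\cup\{p_j\le b\}$, and*

$$E(b\mathbf 1_{B^c})\le\rho\{t+\epsilon P(B)\}.\tag{10}$$

*Proof* The identity follows from (F1), because $\{G\le t\}=\{R\ge1\}$.

For Eq. 10, condition on the set rejected when $p_j$ is replaced by 0. If this set has size $r$, then $b=c_r$. By (F2) and (F3), its $r-1$ members other than $j$ have independent p-values, each stochastically no larger than Uniform$(0,c_r)$. The event $B$ occurs if, for some $i$, the $i$th smallest of them is at most $c_i$. By Lemma 1, the conditional probability $h$ of $B$ satisfies

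$$h\ge h_*:=t\psi(r-1,c_r).$$

Since $t\psi(r,c_r)=1$, Eq. 9 gives

$$c_r(1-h)\le c_r(1-h_*)=\rho(t+\epsilon h_*)\le\rho(t+\epsilon h).$$

Taking expectations gives Eq. 10. $\square$

To prove Theorem 1(b), start from $p^\circ$ and restore the $k_0\le k$ true null p-values one at a time. Let $P_i$ be the probability that the batch p-value is at most $t$ after $i$ of them have been restored. Uniform variables are star-shaped, so Lemma 2 applies at each step, with $P(B)=P_{i-1}$. Since the restored p-value is uniform and independent of $(b,B)$,

$$P_i=P_{i-1}+E(b\mathbf 1_{B^c})\le(1+a)P_{i-1}+\rho t.$$

Hence

$$P(G\le t)=P_{k_0}\le(1+a)^kP_0+\rho t\sum_{i=0}^{k-1}(1+a)^i=(1+\epsilon)P(G^\circ\le t)+t.\qquad\square$$

The following closure property is used in Appendices B and D.

**Lemma 3** *If $p_1,\ldots,p_k$ are independent and star-shaped, then $G$ is star-shaped.*

*Proof* Let $0<s<t<1$. On $\{G\le t\}$, condition on the set rejected with critical values $c_r(t)$, and let $r$ be its size. By (F2), (F3) and Lemma 1 with $s$ in place of $t$, the conditional probability that $G\le s$ is at least $s\psi(r,c_r(t))=s/t$. Hence $P(G\le s)/s\ge P(G\le t)/t$. The case $t=1$ follows from (F3) and Theorem 1(a). $\square$

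### B Proof of Theorem 2 and Examples 2 and 3

**Lemma 4** *Let the pairs $(G_i,C_i)$ be independent. Suppose that for constants $u,w\ge0$,*

$$E(C_i\mathbf 1_{\{G_i\le t\}})\le uP(G_i\le t)+wt\tag{11}$$

*for all $i$ and $0<t\le\alpha_1$. If batches are identified by BH at level $\alpha_1$, then $\text{aveErr}\le u+w\alpha_1$.*

*Proof* Let $S^{(i)}$ be the value of $S$ when $G_i$ is replaced by 0, and let $t_i=\alpha_1S^{(i)}/m$. By (F1),

$$\text{aveErr}=\sum_{i=1}^mE\Big(\frac{C_i\mathbf 1_{\{G_i\le t_i\}}}{S^{(i)}}\Big).\tag{12}$$

As $S^{(i)}$ is independent of $(G_i,C_i)$, we may apply Eq. 11 conditionally on it. This gives

$$\text{aveErr}\le u\sum_iE\Big(\frac{\mathbf 1_{\{G_i\le t_i\}}}{S^{(i)}}\Big)+w\sum_iE\Big(\frac{t_i}{S^{(i)}}\Big)=uP(S>0)+w\alpha_1.\qquad\square$$

*The bounds.* Batch FDR control follows from Theorem 1(a) and Eq. 6. For the average error, let $\theta=(1-\alpha_2)/(1+\epsilon)$. The event $\{G_i^\circ\le t\}$ is contained in $\{G_i\le t\}$ and is determined by the false null p-values. By (B) and then Eq. 3, for $0<t<1$,

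$$\begin{aligned}E(C_i\mathbf 1_{\{G_i\le t\}})&\le\alpha_2P(G_i^\circ\le t)+P(G_i\le t<G_i^\circ)\\&=P(G_i\le t)-(1-\alpha_2)P(G_i^\circ\le t)\\&\le(1-\theta)P(G_i\le t)+\theta t.\end{aligned}\tag{13}$$

Lemma 4 gives $\text{aveErr}\le1-\theta(1-\alpha_1)$, which is Eq. 5.

*A limit formula.* Suppose that the batches are i.i.d., and that $P(G_1\le t)\le At$ for all $t$, where $\alpha_1A<1$. Let $e(t)=E(C_1\mathbf 1_{\{G_1\le t\}})$, and suppose that $e(t)/t\to e_0$ as $t\to0$. By the Glivenko-Cantelli theorem,

$$S^{(1)}/m\le\alpha_1AS^{(1)}/m+o_p(1),$$

so $t_1\xrightarrow{p}0$ as $m\to\infty$. Since $e(t)/t\le A$, Eq. 12 and bounded convergence give

$$\text{aveErr}=\alpha_1E\{e(t_1)/t_1\}\to\alpha_1e_0.\tag{14}$$

*Sharpness.* Fix $A_0>0$ with $(1+\epsilon)A_0+1<1/\alpha_1$. Take $k$ so large that $x=\rho/A_0<1$. Give each batch $k-1$ true nulls and one Uniform$(0,x)$ false null p-value. Let $C_i$ indicate that some true null p-value is at most the Šidák threshold $1-(1-\alpha_2)^{1/k}$.

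Let $t$ be so small that $c_k(t)$ is below both $x$ and this threshold. The number $N$ of true null p-values below $x$ is Binomial$(k-1,x)$. Conditioning on $N$ and applying Lemma 1, we get $P(G^\circ\le t)=A_0t$ and $P(G\le t)=At$, where

$$A=E\psi(N+1,x)=(1+a)^{k-1}A_0+\psi(k-1,1)<1/\alpha_1.$$

By Lemma 3, $P(G\le t)\le At$ for all $t$.

On $\{G\le t<G^\circ\}$ some true null p-value is at most $c_k(t)$, so $C_i=1$ for small $t$. On $\{G^\circ\le t\}$ the conditional mean of $C_i$ is $1-(1-\alpha_2)^{(k-1)/k}$. Hence

$$e_0=A-(1-\alpha_2)^{(k-1)/k}A_0.$$

As $k\to\infty$, $A\to(1+\epsilon)A_0+1$. Letting $A_0$ then increase to $(1/\alpha_1-1)/(1+\epsilon)$, the limit in Eq. 14 tends to the first bound in Eq. 5. $\square$

*Example 2.* Fisher's p-value is at most $t$ exactly when $p_1p_2\le y$, where $t=y(1-\log y)$. The joint density is at most $A$, so this event has probability at most $At$. For small $y$ its probability is $Ay\{1-\log(Ay)\}\sim At$. The part on which the true null p-value exceeds $\alpha_2/2$ has probability at most $Ay\log(2/\alpha_2)=o(t)$. So Eq. 14 applies with $e_0=A$.

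*Example 3.* The Simes p-value is $U_i/A$. If it is at most $t\le\alpha_2/A$, then BH at level $\alpha_2$ rejects the whole batch. So Eq. 14 applies with $e_0=A(k-1)/k$.

### C Proof of Theorem 3

Condition on all the false null p-values, so that the batches are independent. Consider one batch, of size $k$, and let $0<t\le\alpha_2$. Let $R_q$ and $Q_q$ be the number of rejections and the false discovery proportion of BH at level $q$. Let $V'$ be the number of true nulls rejected at level $\alpha_2$ but not at level $t$.

On $\{R_t\ge1\}=\{G\le t\}$ we have $R_t\le R_{\alpha_2}-V'$, and therefore

$$Q_{\alpha_2}=\frac{Q_tR_t+V'}{R_{\alpha_2}}\le Q_t+(1-Q_t)\frac{V'}{R_{\alpha_2}}.\tag{15}$$

Let $Y=(1-Q_t)\mathbf 1_{\{R_t\ge1\}}$. Fix a true null $j$, and let $E_j$ denote expectation over $p_j$ with the other p-values fixed. Put $s=tR_t^{(j)}/k$ and $\sigma=\alpha_2R_{\alpha_2}^{(j)}/k$, so that $s\le\sigma<1$. By (F1), $Y$ takes a constant value $Y_j$ on $\{p_j>s\}$. Since $\sigma-s\le\sigma(1-s)$,

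$$E_j\Big(\frac{Y\mathbf 1_{\{s<p_j\le\sigma\}}}{R_{\alpha_2}\vee1}\Big)=\frac{Y_j(\sigma-s)}{R^{(j)}_{\alpha_2}}\le\frac{\alpha_2}kY_j(1-s)\le\frac{\alpha_2}kE_jY.$$

Summing over the true nulls gives $E\{YV'/(R_{\alpha_2}\vee1)\}\le\alpha_2EY$. Also $EY=P(G\le t)-EQ_t$, and $EQ_t\le t$ by Eq. 6. It follows from Eq. 15 that

$$E(Q_{\alpha_2}\mathbf 1_{\{G\le t\}})\le EQ_t+\alpha_2EY\le\alpha_2P(G\le t)+(1-\alpha_2)t.$$

Lemma 4 gives the bound. Sharpness is the case $L=2$ of Theorem 4(c). $\square$

### D Proof of Theorem 4

By Lemma 3, every node p-value is star-shaped. Siblings have independent pairs $(p_c,C_c)$. Say that a node $v$ has *type* $(u,w)$ if $(p_v,C_v)$ satisfies Eq. 11 for all $0<t<1$. By Eq. 13, the batches have type $(1-\theta,\theta)$, with $\theta=(1-\alpha_L)/(1+\epsilon_{L-1})$. They therefore also have type $(\alpha_L+\epsilon_{L-1},1)$.

Let $v$ be a node at depth $\ell$, $1\le\ell\le L-2$, whose $k$ children all have type $(u,w)$. Write $\alpha=\alpha_{\ell+1}$ and $\epsilon=\epsilon_\ell$. Fix $0<t<1$ and let $P_v=P(p_v\le t)$.

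For a child $c$, let $R_c$ be the number of children that BH rejects at level $\alpha$ when $p_c$ is replaced by 0. Let $B_c$ and $b_c$ be as in Lemma 2, applied to the children. Put

$$\tau_c=\alpha R_c/k\ \text{ on }B_c,\qquad\tau_c=\min(\alpha R_c/k,\,b_c)\ \text{ off }B_c.$$

By (F1) and Lemma 2, we have $p_c\le\tau_c$ exactly when $c$ is rejected and $p_v\le t$. Hence

$$C_v\mathbf 1_{\{p_v\le t\}}=\sum_c\frac{C_c\mathbf 1_{\{p_c\le\tau_c\}}}{R_c},\qquad\sum_c\frac{\mathbf 1_{\{p_c\le\tau_c\}}}{R_c}\le\mathbf 1_{\{p_v\le t\}}.$$

Since $(\tau_c,R_c)$ is independent of $(p_c,C_c)$,

$$E(C_v\mathbf 1_{\{p_v\le t\}})\le uP_v+w\Delta,\qquad\text{where }\Delta=\sum_cE(\tau_c/R_c).\tag{16}$$

Write $Z_c=b_c(1-\mathbf 1_{B_c})$. By the definition of $\tau_c$,

$$\Delta\le\sum_c\Big\{\frac\alpha kP(B_c)+E\Big(\frac{Z_c}{R_c}\Big)\Big\}.\tag{17}$$

*(a)* We have $P(B_c)\le P_v$, $R_c\ge1$ and $\rho\le1/k$. So Eqs. 10 and 17 give $\Delta\le(\alpha+\epsilon)P_v+t$. By Eq. 16, children of type $(u,1)$ have a parent of type $(u+\alpha+\epsilon,1)$. Induction up to depth 1, followed by Lemma 4, proves (a).

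*(b)* Now $\epsilon=0$. We claim that

$$\Delta\le\alpha P_v+(1-\alpha)t.\tag{18}$$

If $t\ge\alpha$, this holds because $\Delta\le\alpha\le t\le P_v$.

Let $t<\alpha$. Since $P(p_c\le x)\ge x$, Lemma 2 gives $P_v\ge P(B_c)+EZ_c$. Substituting in Eq. 17,

$$\Delta\le\alpha P_v+\sum_cE\Big\{Z_c\Big(\frac1{R_c}-\frac\alpha k\Big)\Big\}.\tag{19}$$

Condition on the set $J$ that BH rejects at level $\alpha$ when $p_c=0$. This fixes $R_c=\#J$. The sets rejected at level $t$, with $p_c=0$ or with $p_c=1$, are contained in $J$. So by (F1), $Z_c$ is unchanged if the p-values outside $J$ are replaced by 1. By (F2) and (F3), the p-values in $J\setminus\{c\}$ are conditionally independent and star-shaped. Lemma 2, applied conditionally, gives $E(Z_c\mid J)\le t/k$.

Next, $1/R_c\ge\alpha/k$. Also $1/R_c$ is non-decreasing in the sibling p-values, which are stochastically no larger than uniform. By Eq. 7, $E(1/R_c)-\alpha/k\le1-\alpha$. Each summand in Eq. 19 is therefore at most $(1-\alpha)t/k$, which proves Eq. 18.

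By Eqs. 16 and 18, children of type $(1-w,w)$ have a parent of type $(1-w',w')$, with $w'=w(1-\alpha)$. Induction and Lemma 4 prove (b).

*(c)* Take the tree in which every internal node has $k$ children. Let one leaf be a false null with p-value 0, and let all the other leaves be true nulls. A node rejected at depth $\ell<L$ has Simes p-value at most $\alpha_\ell\le\alpha_{\ell+1}$, so it has a rejected child. Hence every rejected internal node off the path to the false null has error 1.

It follows that $1-C_{\rm root}=\prod_{\ell=1}^L(1/R_\ell)$, where $R_\ell$ is the number of rejected children of the path node at depth $\ell-1$. The $R_\ell$ depend on disjoint sets of true null p-values, so they are independent. By Theorem 1(a) and Eq. 7,

$$\text{aveErr}=1-\prod_{\ell=1}^L\{1-\alpha_\ell(k-1)/k\}.$$

Let $k\to\infty$, and compare with (b). $\square$

### E Proof of Theorem 5

We may assume that $x>0$. Since $\mathcal A$ is not the whole cube, $x<1$.

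*(a)* A Binomial$(k,r/k)$ variable is at least $r$ with probability at least $1/2$ (Jogdeo and Samuels 1968). As $t<1/2$, this forces $x<r/k$. Given which p-values are below $r/k$, any $r$ of them are all below $x$ with probability $(kx/r)^r$. Hence $t\ge(kx/r)^r/2$, that is,

$$x\le(r/k)(2t)^{1/r}.$$

Let $T=1+\epsilon/t$. We have $T^{1/r}-1\le T^{1/r}(\log T)/r$, $ka\ge\log(1+\epsilon)$, and $1/T=t/(t+\epsilon)\ge2t$. Therefore

$$c_r(t)\ge\frac{\log(1+\epsilon)}{\log T}\cdot\frac rk(2t)^{1/r},$$

and (a) follows.

*(b)* First let $\epsilon>0$. For $I\subset\{1,\ldots,k\}$, let $g(I)$ be the probability of $\mathcal A$ when the coordinates in $I$ are i.i.d. Uniform$(0,x)$ and the others equal 1. Then $g(\emptyset)=0$, and $g(I)=1$ when $\#I\ge r$.

Apply the assumed inequality with Uniform$(0,x)$ false nulls on $I$ and true nulls elsewhere. Raising to 1 the true null p-values that exceed $x$ cannot increase the probability of $\mathcal A$. So if $J$ contains each index outside $I$ independently with probability $x$, then

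$$Eg(I\cup J)+t/\epsilon\le(1+\epsilon)\{g(I)+t/\epsilon\}.\tag{20}$$

Let $\xi_1,\ldots,\xi_k$ be i.i.d. exponential with rate $-\log(1-x)$, which is at least $x$. Let $I_n=\{j:\xi_j\le n\}$ for $n=0,1,\ldots$. By Eq. 20, the sequence $(1+\epsilon)^{-n}\{g(I_n)+t/\epsilon\}$ is a non-negative supermartingale. Stop it at $\nu=\lceil\xi_{(r)}\rceil$, the first time that $\#I_n\ge r$. Optional stopping gives

$$(1+t/\epsilon)E(1+\epsilon)^{-\nu}\le t/\epsilon.$$

Since $\nu\le\xi_{(r)}+1$, with $t'=(1+\epsilon)t/(1-t)$ we get

$$E(1+\epsilon)^{-\xi_{(r)}}\le\frac{1+\epsilon}{1+\epsilon/t}=\frac1{1+\epsilon/t'}.$$

On the other hand, $\xi_{(r)}$ is a sum of $r$ independent exponentials, each with rate at least $(k-r+1)x$. As $\log(1+\epsilon)\le ka$,

$$E(1+\epsilon)^{-\xi_{(r)}}\ge\Big\{1+\frac{ka}{(k-r+1)x}\Big\}^{-r}.$$

Comparing the last two displays with Eq. 2 gives $(k-r+1)x/k\le c_r(t')$.

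If the assumption holds with $\epsilon=0$, then it holds with every $\epsilon>0$, and we let $\epsilon\to0$. $\square$

### F Proof of Theorem 6

Let $D$ be the set of defective batches, so that $\#D/(m\lambda)\xrightarrow{p}1$. Let $F_\eta(x)=(1-\eta)x+\eta F_1(x)$.

For $0<q<1$, the concave function $F_\eta(x)-x/q$ is positive on $(0,x_{q,\eta})$ and negative on $(x_{q,\eta},1]$. Apply BH in a defective batch at deterministic levels tending to $q$. By the Glivenko-Cantelli theorem its threshold tends in probability to $x_{q,\eta}$, as in Genovese and Wasserman (2002). So the numbers of true discoveries and of false nulls in the batch, divided by $k$, converge in $L^1$ to $\eta F_1(x_{q,\eta})$ and $\eta$.

Averaging over $D$, we see that applying BH in this way to all defective batches has limiting sensitivity $F_1(x_{q,\eta})$. We also see that a fraction $o_p(1)$ of the defective batches contributes only $o_p(1)$ to the sensitivity.

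*(a)* The error bounds follow from Theorem 2, applied conditionally on the labels. Since $\alpha_2\to\alpha$, it remains to show that a fraction $1-o_p(1)$ of the defective batches is identified.

Let $t=\alpha_1\lambda/2$, so that $1+\epsilon/t=1+2/\lambda$. Let $N$ be the number of p-values at most $1/k$ in a defective batch. It is binomial with mean at least $\eta kF_1(1/k)\to\infty$, so $P\{N\ge\eta kF_1(1/k)/2\}\to1$. By Eq. 1, $G\le t$ whenever

$$N\log(1+ka)\ge\log(1+2/\lambda).$$

For small $\epsilon$ we have $\log(1+ka)\ge\epsilon/2$. Also $\log(1+2/\lambda)\le2\log(2/\lambda)$. By the choice of $\epsilon$, $P(G\le t)\to1$.

The number $M$ of defective batches with $G_i\le t$ is thus $(1-o_p(1))\#D$. With probability tending to 1, $M\ge m\lambda/2$, and so $t\le\alpha_1M/m$. BH then identifies all $M$ of these batches.

*(b)* The two procedures identify the same $S$ batches, namely those with Simes p-value at most $\alpha^*=\alpha S/m$. Let $N_0(y)$ be the number of non-defective batches with Simes p-value at most $y$. Given $D$, the process $N_0(y)/(my)$ is a reverse-time martingale. Its mean is at most 1, and its variance at $y=\lambda$ is at most $1/(m\lambda)$. By Doob's inequality,

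$$\sup_{\lambda\le y\le1}N_0(y)/(my)\le1+o_p(1).$$

Since $S\le\#D+N_0(\alpha^*)$, either $\alpha^*<\lambda$ or $S\le\#D+(\alpha+o_p(1))S$. So there is a constant $K\ge1$ with $P(\alpha^*\le K\lambda)\to1$.

If $\lambda\to0$, then $P(\alpha^*\le q)\to1$ for each fixed $q\in(0,1)$. The sensitivity of dBH is then at most $F_1(x_{q,\eta})+o_p(1)$. Since $x_{q,\eta}\le q$, letting $q\to0$ proves the first claim.

If $kF_1(\lambda/k)\to0$, then $\lambda\to0$. By (F1) and concavity, the Simes p-value of a defective batch is at most $t=K\lambda$ with probability

$$\sum_{j=1}^kE\Big\{\frac{F_\eta(tR^{(j)}/k)}{R^{(j)}}\Big\}\le kF_\eta(t/k)\le KkF_1(\lambda/k)\to0,$$

where $R^{(j)}$ refers to BH at level $t$. So only a fraction $o_p(1)$ of the defective batches is identified, which proves the second claim. $\square$
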